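# A Short Proof of the StreamKM++ Coreset Theorem

Claude

*Autonomous unpublished manuscript*

Ackermann et al. [2012] showed that, in low dimension, the $k$-means++ seeding yields a small coreset for $k$-means clustering if it is run for sufficiently many rounds and each sample is weighted by the number of input points nearest to it. We give a short, self-contained proof of this theorem. Earlier proofs compare the sample with an optimal clustering that has many centers and then invoke an approximation guarantee for the seeding. Ours needs neither step. It consists of a volume comparison, a union bound, and the triangle inequality. It shows that $(7/\varepsilon)^d k(\log n+4)+\log(1/\delta)$ samples give a $(k,6\varepsilon)$-coreset with probability at least $1-\delta$, which implies the original statement.

Additional Key Words and Phrases: Adaptive sampling, coresets, $k$-means, packing

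## 1. INTRODUCTION

In $k$-means clustering, one looks for $k$ centers that minimize the total squared distance from the input points to their nearest centers. When the input is very large or arrives as a stream, it is useful to replace it by a *coreset*, a small weighted set on which every choice of $k$ centers has almost the same cost as on the input.

The $k$-means++ seeding of Arthur and Vassilvitskii [2007] draws input points one at a time, each with probability proportional to its squared distance from those drawn before. Ackermann et al. [2012] based their algorithm StreamKM++ on the observation that this procedure also produces coresets. Their main theorem states that, for $n$ points in $\mathbb{R}^d$, a suitably weighted sample of size

$$m=\left(\frac{d}{\delta\varepsilon}\right)^{\mathcal O(d)}\cdot k\cdot\log (n)\cdot\log^{d/2}\left(\frac{k\log n}{\delta\varepsilon}\right) \tag{1}$$

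is a $(k,6\varepsilon)$-coreset with probability at least $1-\delta$. In this article, we derive this theorem directly from the sampling rule.

### 1.1. Related Work

The original proof has four steps.

1. The exponential grid of Har-Peled and Mazumdar [2004] shows that the optimal cost with $m$ centers is a small fraction of the optimal cost with $k$ centers.
2. By the theorem of Arthur and Vassilvitskii [2007], the expected cost of the sample is within a factor $\mathcal O(\log m)$ of the optimal cost with $m$ centers.
3. A case analysis shows that a sample of small cost is a coreset.
4. An implicit inequality for $m$, caused by the factor $\log m$, is solved.

Bhattacharya et al. [2017] obtained a better size bound along the same lines. They use a different discretization in Step 1 and the constant-factor bicriteria guarantee of Wei [2016] in Step 2, which makes Step 4 unnecessary. This is the simplest earlier proof that we know of.

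In both proofs, the analysis of the random process lies inside the theorem cited in Step 2. That theorem rests on lemmas about how well a point sampled from an optimal cluster serves the whole cluster, followed by an induction over the numbers of remaining samples and uncovered clusters. The bicriteria analysis of Aggarwal et al. [2009] avoids this induction, but it still needs a single-cluster analysis.

Mazzetto et al. [2019] studied a different, deterministic construction. Starting from an approximate solution, it repeatedly selects a point that is far from all points selected so far, relative to its distance from that solution. They bound the number of selected points by a packing argument.

### 1.2. Our Contribution

We remove Step 2 by applying a packing argument to the random sample itself. Each input point gets a radius, which is roughly its distance from an optimal set of $k$ centers. A sample is either far from the earlier samples, relative to its radius, or near to one of them. There is room for only a few samples of the first kind. Samples of the second kind are unlikely as long as the cost is large, because the sampling rule gives them little weight. Hence, the cost cannot stay large for long.

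This argument never asks whether a sample is a good center for a cluster. It uses no approximation guarantee, no single-cluster lemma, and no auxiliary solution with $m$ centers, and it gives an explicit bound on $m$.

Several ingredients come from earlier work. Geometrically growing scales, cut off at the average cost, are taken from Har-Peled and Mazumdar [2004]. Lemma 3.2 is a Euclidean form of the count in Mazzetto et al. [2019, Theorem 3.3]. The scheme of showing that each round is likely to make progress unless the cost is already small is that of Aggarwal et al. [2009]. The passage from small cost to the coreset property is standard; see Mazzetto et al. [2019, Lemma 2.5] for the same estimate. What we add is to measure the progress of the seeding by the packing count, which to our knowledge has not been done for this theorem. We claim no novelty for the order of the size bound, as Bhattacharya et al. [2017] already obtain $\mathcal O(1/\varepsilon)^d\,k\log n$. None of the cited results is assumed below.

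## 2. PRELIMINARIES

### 2.1. Euclidean *k*-Means Clustering

We keep the notation of Ackermann et al. [2012]. Let $\mathrm D(x,y)=\|x-y\|$ be the Euclidean distance. For a finite set $C$, let $\mathrm D(x,C)=\min_{c\in C}\mathrm D(x,c)$, with $\mathrm D(x,\emptyset)=\infty$. We write $\log$ for the binary logarithm.

For a finite set $P\subset\mathbb R^d$ and a finite multiset $S$ with nonnegative weights $w$, put

$$\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm D^2(p,C)\qquad\text{and}\qquad \mathrm{cost}_w(S,C)=\sum_{q\in S}w(q)\,\mathrm D^2(q,C).$$

The minimum of $\mathrm{cost}(P,C)$ over all sets $C\subset\mathbb R^d$ of $k$ centers is written $\mathrm{cost}^*_k(P)$.

### 2.2. Definition of Coresets

*Definition 2.1.* A weighted multiset $S$ is a *$(k,\eta)$-coreset* of $P$ if every set $C\subset\mathbb R^d$ of $k$ centers satisfies

$$|\mathrm{cost}_w(S,C)-\mathrm{cost}(P,C)|\le\eta\cdot\mathrm{cost}(P,C).$$

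## 3. CORESET CONSTRUCTION

Algorithm 3.1 restates the construction of Ackermann et al. [2012]. We call the choice of $q_i$ *round $i$*, and we write $S_i=\{q_1,\dots,q_i\}$ and $S_0=\emptyset$.

> **ALGORITHM 3.1.** AdaptiveCoreset$(P,m)$
>
> 1. Draw $q_1$ uniformly from $P$.
> 2. For $i=2,\dots,m$, draw $q_i$ from $P$, taking $p$ with probability $\mathrm D^2(p,S_{i-1})/\mathrm{cost}(P,S_{i-1})$.
> 3. Assign each $p\in P$ to a nearest point $q_p$ of $S=S_m$, with ties resolved in any way.
> 4. Return $S$ with the weights $w(q)=|\{p\in P: q_p=q\}|$.

If $m\ge |P|$, the sampling exhausts $P$. The output is then understood to be $P$ with unit weights, padded to size $m$ with copies of weight zero. This is an exact coreset.

**THEOREM 3.1.** *Let $P$ be a set of $n$ points in $\mathbb R^d$, and let $k\in\mathbb N$, $0<\varepsilon\le1$, and $0<\delta<1$. For every integer*

$$m\ \ge\ \left(\frac7\varepsilon\right)^{d}k\,(\log n+4)+\log\frac1\delta, \tag{2}$$

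*the output of* AdaptiveCoreset$(P,m)$ *is a $(k,6\varepsilon)$-coreset of $P$ with probability at least $1-\delta$.*

In Section 3.2, we check that the original size (1) satisfies (2), constants included. Like the original theorem, Theorem 3.1 concerns exact sampling and makes no claim about the coreset tree used to speed up StreamKM++.

### 3.1. Proof of Theorem 3.1

We may assume that $n>m$. Then $n>k$, so $\mathrm{cost}_k^*(P)>0$. Scaling affects neither the algorithm nor the coreset property, so we may also assume that

$$\mathrm{cost}^*_k(P)=n.$$

Fix an optimal set $C^*$ of $k$ centers. For $p\in P$, let the *radius* $r(p)$ be the smallest of the numbers $1,2,4,\dots$ that is at least $\mathrm D(p,C^*)$. Since $\mathrm D(p,C^*)\le\sqrt n$, at most $\frac12\log n+2$ different radii occur. Since $r(p)=1$ or $r(p)<2\,\mathrm D(p,C^*)$, we have

$$\sum_{p\in P}r(p)^2\ \le\ \sum_{p\in P}\left(1+4\,\mathrm D^2(p,C^*)\right)=5n. \tag{3}$$

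We call round $i$ *near* if

$$\mathrm D(q_i,S_{i-1})\le\frac{\varepsilon}{3}\,r(q_i),$$

and *far* otherwise. In particular, round 1 is far. The first lemma says that far rounds are few, whatever the random choices are.

**LEMMA 3.2.** *Every run of the algorithm has at most $N=(7/\varepsilon)^d\,k\left(\frac12\log n+2\right)$ far rounds.*

PROOF. Fix a radius $r$, and consider the points of radius $r$ that are drawn in far rounds. Any two of them are more than $\varepsilon r/3$ apart, because the later one was drawn in a far round. Hence, the balls of radius $\varepsilon r/6$ around them are disjoint. These balls lie in the union of the $k$ balls of radius $r+\varepsilon r/6$ around the points of $C^*$. Comparing volumes, we see that there are at most $k(1+6/\varepsilon)^d\le k(7/\varepsilon)^d$ of them. Summing over the radii gives the lemma. □

The second lemma says that the cost is unlikely to stay large much longer than $2N$ rounds.

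**LEMMA 3.3.** *Let $T=\frac94\varepsilon^2n$. Then $\Pr[\mathrm{cost}(P,S)>T]\le2^{2N-m}$.*

PROOF. Call round $i\ge2$ *wasted* if it is near and $\mathrm{cost}(P,S_{i-1})>T$. Condition on $q_1,\dots,q_{i-1}$. If $\mathrm{cost}(P,S_{i-1})\le T$, round $i$ cannot be wasted. Otherwise, each point $p$ that would make the round near is drawn with probability at most $(\varepsilon r(p)/3)^2/T$. So, by (3), the conditional probability that round $i$ is wasted is always at most

$$\sum_{p\in P}\frac{\varepsilon^2r(p)^2}{9T}\ \le\ \frac{20}{81}\ <\ \frac14.$$

Whether round $i$ is wasted is determined by $q_1,\dots,q_i$. Multiplying conditional probabilities, we find that, for any fixed $I\subseteq\{2,\dots,m\}$, all rounds in $I$ are wasted with probability at most $4^{-|I|}$.

Suppose that $\mathrm{cost}(P,S)>T$. Adding a sample never increases the cost, so every near round is wasted. By Lemma 3.2, there are at least $m-N$ near rounds. A union bound over the at most $2^m$ sets $I$ with $|I|\ge m-N$ gives

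$$\Pr[\mathrm{cost}(P,S)>T]\ \le\ 2^m\cdot4^{-(m-N)}=2^{2N-m}.\qquad\square$$

We can now finish the proof. Condition (2) reads $m\ge2N+\log(1/\delta)$. By Lemma 3.3, we therefore have $\mathrm{cost}(P,S)\le T$ with probability at least $1-\delta$. Assume that this event occurs, and let $C$ be any set of $k$ centers. Define vectors $a,b\in\mathbb R^P$ by

$$a_p=\mathrm D(p,C)\qquad\text{and}\qquad b_p=\mathrm D(q_p,C).$$

Then $\|a\|^2=\mathrm{cost}(P,C)\ge n$ and $\|b\|^2=\mathrm{cost}_w(S,C)$. The triangle inequality in $\mathbb R^d$ gives $|b_p-a_p|\le\mathrm D(p,q_p)=\mathrm D(p,S)$, and the triangle inequality in $\mathbb R^P$ then gives

$$\bigl|\,\|b\|-\|a\|\,\bigr|\ \le\ \|b-a\|\ \le\ \sqrt{\mathrm{cost}(P,S)}\ \le\ \frac{3\varepsilon}2\sqrt n\ \le\ \frac{3\varepsilon}2\|a\|.$$

Multiplying by $\|b\|+\|a\|\le(2+3\varepsilon/2)\|a\|$ and using $\varepsilon\le1$, we obtain

$$|\mathrm{cost}_w(S,C)-\mathrm{cost}(P,C)|\ \le\ \frac{3\varepsilon}2\left(2+\frac{3\varepsilon}2\right)\|a\|^2\ \le\ 6\varepsilon\cdot\mathrm{cost}(P,C).$$

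This proves Theorem 3.1. □

### 3.2. Comparison with the Original Size Bound

The explicit size behind (1), given at the end of Section 3.1 of Ackermann et al. [2012], is

$$m_0=(2d)^{d/2}\,t\,\log^{d/2}(t),\qquad\text{where}\qquad t=\frac{2\cdot12^d\,d^{d/2}\,k\log n}{\delta^{d/2}\,\varepsilon^d}.$$

For $n\ge2$, we have $m_0\ge t\ge24$. If $n<16$, the output is therefore exact. If $n\ge16$, put $A=2(12/\varepsilon)^dk\log n$. Then $A\ge 2N$, because $2\log n\ge\log n+4$. Using $e^x\ge1+x$ and $A\ge24$, we get

$$m_0\ \ge\ t\ \ge\ A\,\delta^{-1/2}\ \ge\ A+\frac A2\ln\frac1\delta\ \ge\ 2N+\log\frac1\delta.$$

Hence, every integer $m\ge m_0$ satisfies (2). Theorem 3.1 thus contains the original theorem, with the same algorithm, the same error $6\varepsilon$, and the same success probability.

## REFERENCES

ACKERMANN, M. R., MÄRTENS, M., RAUPACH, C., SWIERKOT, K., LAMMERSEN, C., AND SOHLER, C. 2012. StreamKM++: A clustering algorithm for data streams. *ACM J. Exp. Algor. 17*, Article 2.4.

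AGGARWAL, A., DESHPANDE, A., AND KANNAN, R. 2009. Adaptive sampling for $k$-means clustering. In *Proceedings of APPROX-RANDOM 2009*. Lecture Notes in Computer Science, vol. 5687, Springer, 15–28.

ARTHUR, D. AND VASSILVITSKII, S. 2007. k-means++: The advantages of careful seeding. In *Proceedings of the 18th Annual ACM-SIAM Symposium on Discrete Algorithms (SODA '07)*. SIAM, 1027–1035.

BHATTACHARYA, A., FREUND, Y., AND JAISWAL, R. 2017. On the $k$-means/median cost function. arXiv:1704.05232. (The description in Section 1.1 refers to the version authored by Bhattacharya and Jaiswal.)

HAR-PELED, S. AND MAZUMDAR, S. 2004. On coresets for $k$-means and $k$-median clustering. In *Proceedings of the 36th Annual ACM Symposium on Theory of Computing (STOC '04)*. ACM, 291–300.

MAZZETTO, A., PIETRACAPRINA, A., AND PUCCI, G. 2019. Accurate MapReduce algorithms for $k$-median and $k$-means in general metric spaces. arXiv:1904.12728.

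WEI, D. 2016. A constant-factor bi-criteria approximation guarantee for $k$-means++. In *Advances in Neural Information Processing Systems 29*. arXiv:1605.04986.
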